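# The number of quantile levels needed by composite quantile regression for massive datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composite quantile regression (CQR) is often recommended because its efficiency relative to least squares exceeds 70% for every error distribution. This guarantee concerns infinitely many quantile levels and is lost for any fixed number $Q$. We determine how large $Q$ must be for the divide-and-conquer estimator that combines $K$ blocks of $n$ observations by their Gram matrices. Suppose that the $p$ covariates are Gaussian, the errors are i.i.d. with finite variance and independent of the covariates, and $n$ exceeds a constant multiple of $p$. Then the worst-case efficiency of equally spaced CQR has exact order $\min\{1,\nu\log(3+1/\nu)\}$, where $\nu=Q^2p/n$, for every $K$. Thus dividing the data can restore a guarantee that the full-data estimator lacks. When $p/n$ converges to a limit in $(0,1/2]$, order $\sqrt{n/p}$ prespecified levels with nonnegative weights are necessary and sufficient for any target efficiency in $(0,1)$. In this limit the best worst-case efficiency is asymptotic to $\nu\log(1/\nu)$ as $\nu\to0$. For symmetric sub-Gaussian covariates, order $\sqrt{n/p}$ levels still give the full-data rate, with no condition on the error density.

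*Keywords:* Massive dataset; Divide and conquer; Composite quantile regression; Worst-case efficiency; Number of quantile levels.

## 1. Introduction

A dataset that exceeds primary memory is commonly analyzed block by block, with the results combined at the end. There is little opportunity to inspect the error distribution, so the method used in each block should be safe for all distributions.

CQR is a natural candidate. Zou and Yuan (2008) showed that its asymptotic efficiency relative to least squares exceeds 70% when first the sample size and then the number $Q$ of levels tend to infinity. In that limit CQR behaves like Wilcoxon rank regression (Jaeckel, 1972), for which the sharp bound is $108/125$ (Hodges and Lehmann, 1956). Normal scores raise the bound to one (Chernoff and Savage, 1958). Tu et al. (2026) give a recent account of the relation between rank and quantile methods. Motivated by the 70% bound, Jiang et al. (2018) proposed a divide-and-conquer CQR estimator (DC-CQR) and a weighted version (DC-WCQR). They weighted the blocks by their Gram matrices and used $Q=19$.

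For fixed $Q$, however, the asymptotic variance depends on the error density at only $Q$ points. The density can be arbitrarily small there, and the root-$n$ rate itself can fail (Knight, 1998). The classical bounds therefore do not say how safe the estimator in actual use is, or how many levels would make it safe.

Existing theory for divide and conquer mostly asks when splitting does no harm. Jiang et al. (2018), Volgushev et al. (2019) and Chen et al. (2019) assume a positive density at the relevant quantiles and restrict the number of blocks. Dobriban and Sheng (2021) compute the loss from averaging least squares estimates in high dimensions. Splitting is also known to give second-order gains for sample quantiles (Knight and Bassett), and pointwise gains at a uniform cost in nonstandard problems (Banerjee et al., 2019). Separately, El Karoui et al. (2013) and Donoho and Montanari (2016) found that estimating many coefficients effectively adds Gaussian noise to the errors. Zhou et al. (2020) studied composite estimators in this regime for a given error distribution.

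In this paper we quantify how well that added noise fills the gaps of the error density, uniformly over error distributions. To our knowledge, the resulting efficiency for finitely many levels has not been determined before. We make three contributions.

(1) For symmetric sub-Gaussian covariates and $Q$ at least of order $\sqrt{n/p}$, DC-CQR attains the full-data rate for every error distribution with finite variance and every $K$.

(2) For Gaussian covariates we give matching finite-sample bounds on the worst-case efficiency. They depend on the block size and not on the total sample size. Both (1) and (2) require $n\ge C_0p$ for a constant $C_0$.

(3) For Gaussian covariates with $p/n\to\kappa\in(0,1/2]$, no choice of prespecified levels and nonnegative weights reduces the required order $\sqrt{n/p}$. We find the sharp constants below this threshold, and a range of block sizes in which the 70% guarantee holds for $Q=19$.

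Section 2 treats CQR and Section 3 treats weighted CQR. Section 4 gives numerical values for $Q=19$, and Section 5 concludes. Proofs are in the Appendix.

## 2. Composite quantile regression

### 2.1. Standard CQR method

There are $N=Kn$ observations from the model
$$y_{k,i}=\mathbf x_{k,i}^\top\beta_0+\varepsilon_{k,i},\qquad k=1,\dots,K,\quad i=1,\dots,n,$$
with $\beta_0\in\mathbb R^p$. Fix levels $0<\tau_1<\dots<\tau_Q<1$ and weights $w_q\ge0$, not all zero. With $\rho_\tau(r)=r(\tau-1\{r<0\})$, the block estimate $\hat\beta_k$ minimizes
$$\sum_{q=1}^Qw_q\min_{b_q}\sum_{i=1}^n\rho_{\tau_q}(y_{k,i}-b_q-\mathbf x_{k,i}^\top\beta).\tag{2.1}$$
Among several minimizers we take one whose centered fitted values are closest to those of least squares. *Standard CQR* has $\tau_q=q\Delta$ and $w_q=\Delta$, where $\Delta=1/(Q+1)$. Throughout, $|\cdot|$ is the Euclidean norm and
$$\kappa=p/n,\qquad \nu=Q^2\kappa .$$

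### 2.2. DC-CQR method for massive datasets

Let $G_k=\sum_i(\mathbf x_{k,i}-\bar{\mathbf x}_k)(\mathbf x_{k,i}-\bar{\mathbf x}_k)^\top$. The combined estimator is
$$\hat\beta=\Big(\sum_{k=1}^KG_k\Big)^{-1}\sum_{k=1}^KG_k\hat\beta_k .$$

**Remark 2.1.** This is the rule of Jiang et al. (2018) with the covariates centered within blocks, as is natural when every block has its own intercepts. The case $K=1$ is full-data CQR.

### 2.3. Rate of the resulting estimator

We use the following conditions.

**C1.** The errors are i.i.d. with distribution $F$ and are independent of the covariates.

**C2.** The covariate vectors are independent, and identically distributed within each block. The vector $\mathbf x_{k,i}$ is symmetric about some $\mu_k$. For a constant $B$ and all unit vectors $b$, the variable $z=b^\top(\mathbf x_{k,i}-\mu_k)$ satisfies $Ez^2\ge B^{-2}$ and $E\exp(z^2/B^2)\le2$.

**C3.** The covariate vectors are independent and $\mathbf x_{k,i}\sim\mathcal N(\mu_k,\Sigma_k)$, with arbitrary $\mu_k$ and positive definite $\Sigma_k$.

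**Theorem 2.1.** Assume C1 and C2 and use standard CQR. There are positive constants $c,C,C_0$, depending only on $B$, such that the following hold for all $n\ge C_0p$, all $K$ and $Q$, and all $\lambda>0$.

(i) If $F$ has variance $\sigma^2<\infty$, then with probability at least $1-C/\lambda-C\exp(-cN)$,
$$|\hat\beta-\beta_0|^2\le\lambda\sigma^2\,\frac pN\Big(1+\frac1\nu\Big).$$

(ii) For arbitrary $F$, the same bound holds with $\sigma$ replaced by any positive $R\ge F^{-1}(0.9)-F^{-1}(0.1)$, with probability at least $1-C/\lambda-CK\exp(-cn)$.

**Remark 2.2.** No density is assumed, so discrete errors are covered. Part (ii) also covers Cauchy errors.

### 2.4. Worst-case efficiency

Under C3 the Gram weights give an exact comparison with least squares.

**Theorem 2.2.** Assume C1, C3, $0<\sigma^2<\infty$ and $n\ge p+3$, and use any levels and nonnegative weights. Conditionally on $G_1,\dots,G_K$, the estimator $\hat\beta$ is unbiased, with covariance
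$$\frac{\sigma^2}{\mathrm{RE}(F)}\Big(\sum_kG_k\Big)^{-1},\qquad \mathrm{RE}(F)=\frac{p\sigma^2}{(n-p-2)E|\delta|^2}.\tag{2.2}$$
Here $\delta$ is the estimation error in a single block with $\mathcal N(0,I_p)$ covariates.

Least squares on all $N$ observations, with block intercepts, has covariance $\sigma^2(\sum_kG_k)^{-1}$. Hence $\mathrm{RE}(F)$ is the relative efficiency for every contrast and every $K$. Define
$$\mathcal E_{n,p}=\inf_F\mathrm{RE}(F),$$
the infimum being over all $F$ with positive finite variance.

**Theorem 2.3.** Assume C1 and C3 and use standard CQR. There are universal positive constants $c,C,C_0$ such that, for all $p\ge1$, $Q\ge1$ and $n\ge C_0p$,
$$c\min\{1,\nu\log(3+1/\nu)\}\le\mathcal E_{n,p}\le C\min\{1,\nu\log(3+1/\nu)\}.$$

**Remark 2.3.** For fixed $p$ and $Q$, the worst-case efficiency of full-data CQR has order $(\log N)/N$. With blocks of size $\lceil\max(C_0,Q^2)p\rceil$, that of DC-CQR exceeds a universal constant for every $K$. This is a statement about the worst case. It does not say that splitting helps for each $F$.

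To obtain constants, let $n\to\infty$ with $p/n\to\kappa\in(0,1)$, keeping the levels and weights fixed. In this limit $\kappa$ and $\nu$ denote limiting values. Write $\underline{\mathcal E}$ and $\overline{\mathcal E}$ for the lower and upper limits of $\mathcal E_{n,p}$. Terms $o(1)$ as $\nu\to0$ are uniform in $Q$ and $\kappa$.

**Theorem 2.4.** Assume C1 and C3 and use standard CQR.

(i) As $\nu\to0$, both $\underline{\mathcal E}$ and $\overline{\mathcal E}$ equal
$$(1+o(1))\,\frac{Q+2}{3Q}\,\nu\log\frac1\nu .$$

(ii) For all $Q$ and $\kappa$,
$$\underline{\mathcal E}\ge\frac{(108/125)(1+\nu^{-1/2})^{-2}-\kappa}{1-\kappa}.$$

## 3. Weighted composite quantile regression

Weights and unequally spaced levels can improve the constant, but not the number of levels required.

**Theorem 3.1.** Assume C1 and C3, and let $p/n\to\kappa\in(0,1/2]$.

(i) For any $Q$ levels there is a distribution $F$ with finite variance such that, for every nonnegative weight vector,
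$$\limsup\mathrm{RE}(F)\le C\nu\log(3+1/\nu),$$
where $C$ is universal. As $\nu\to0$ the bound improves to $(1+o(1))\nu\log(1/\nu)$, uniformly in the levels and weights.

(ii) As $\nu\to0$, there are $Q$ levels for which equal weights give $\underline{\mathcal E}\ge(1-o(1))\nu\log(1/\nu)$.

(iii) If $\nu\ge3$, there are nonnegative weights on the levels $q/(Q+1)$, not depending on $F$, for which
$$\underline{\mathcal E}\ge1-12\sqrt{(\log\nu)/\nu}.$$

Parts (i) and (iii) give the following corollary.

**Corollary 3.1.** In the setting of Theorem 3.1, fix a target in $(0,1)$. The least $Q$ for which some levels and nonnegative weights make $\underline{\mathcal E}$ reach the target lies between $c\kappa^{-1/2}$ and $C\kappa^{-1/2}$. The positive constants depend only on the target.

**Remark 3.1.** The distribution in (i) does not depend on the weights. Choosing nonnegative weights with full knowledge of $F$ therefore does not remove the obstruction. For small $\nu$, the best levels and weights improve on standard CQR by the factor $(1+o(1))\,3Q/(Q+2)$.

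## 4. Numerical values for nineteen levels

The following values come from proved bounds, not from simulation.

**Proposition 4.1.** Assume C1 and C3, use standard CQR with $Q=19$, and let $p/n\to\kappa$. Then, for every $K$:

| Limit of $n/p$ | Worst-case efficiency |
|---|---|
| between 3 and 15 | $\underline{\mathcal E}\ge0.70$ |
| $10^3$ | $\overline{\mathcal E}<0.60$ |
| $10^5$ | $\overline{\mathcal E}<0.013$ |

## 5. Conclusion

For Gaussian covariates, the worst-case efficiency of CQR is governed by $Q^2p/n$, where $n$ is the block size. One can keep this quantity large by adding levels or, with Gram weights, by making the blocks smaller.

The necessity results and sharp constants assume Gaussian covariates, prespecified levels and nonnegative weights. Data-dependent levels and the negative weights allowed by Jiang et al. (2018) are not covered. The exact worst-case efficiency for $\nu$ of order one remains open.

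## Appendix

Constants $c,C$ may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$. The variable $Z$ is standard normal and $U$ is uniform on $(0,1)$.

Define the nondecreasing score function and its block averages by
$$a(u)=\sum_qw_q(\tau_q-1\{u<\tau_q\}),\qquad a_i=n\int_{(i-1)/n}^{i/n}a(u)\,du,$$
and let $\|a\|$ be the $L^2(0,1)$ norm. As a function of the residual vector $r$, the criterion (2.1) is
$$D(r)=\sum_ia_ir_{(i)}=\max_{u\in\mathcal K}\langle u,r\rangle,$$
where $\mathcal K$ is the convex hull of the permutations of $(a_1,\dots,a_n)$. Each $u\in\mathcal K$ has coordinate sum zero and $|u|\le\sqrt n\|a\|$. For standard CQR,
$$\|a\|^2=(1-\Delta^2)/12,\qquad |a(u)-(u-1/2)|\le\Delta/2 .$$

In a single block, let $X$ have rows $\mathbf x_i-\mu$, let $X_c$ be its column-centered version, and let $G=X_c^\top X_c$. We often condition on the error vector, which is then denoted by $e$ and has empirical variance $\sigma_e^2$. Note that $E\sigma_e^2\le\sigma^2$. The estimation error $\delta$ minimizes $D(e-Xb)$ over $b$.

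Put $m_a=\sum_qw_q\min(\tau_q,1-\tau_q)$. Since $D(r)\ge m_a|r-\bar r\mathbf 1|$ and $D(e-X\delta)\le D(e)\le n\|a\|\sigma_e$,
$$|X_c\delta|\le C_an\sigma_e,\qquad C_a=1+\|a\|/m_a.\tag{A.1}$$
For standard CQR, $C_a\le3$. For standard Gaussian $X$ and any event $A$, it follows that
$$E\{|\delta|^21_A\}\le C_a^2n^2\sigma_e^2\,\{E\operatorname{tr}G^{-2}\}^{1/2}P(A)^{1/2}.\tag{A.2}$$
The inverse Wishart moment is bounded when $n$ is large and $p/n$ is bounded away from one. Events of probability $C\exp(-cn)$ then contribute $O(\sigma_e^2/n)$ to the risk.

**Lemma A.1.** Assume C2 and $n\ge C_0p$, and use standard CQR. Suppose that the order statistics of $e$ with ranks in $(n/8,7n/8]$ have range at most one. There is a constant $C_1$ such that, for $t\ge C_1(\Delta+\sqrt\kappa)$, all minimizers satisfy $|\delta|\le t$ with probability at least $1-C\exp\{-cn\min(t,1)^2\}$.

*Proof.* Relabel so that $e$ is increasing, and put $u=(a_1,\dots,a_n)$. Fix at least $n/10$ disjoint pairs $(i,j)$ with $i<j$ and $a_j-a_i\ge\alpha>0$. Swapping the scores within a pair whenever this increases the inner product gives
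$$D(e-Xb)\ge D(e)-|X^\top u||b|+\alpha\sum_{(i,j)}\big[\{(\mathbf x_j-\mathbf x_i)^\top b\}_+-(e_j-e_i)\big].$$
For a unit vector $b$, the positive parts are independent and sub-Gaussian, with means bounded below. Apply Hoeffding's inequality on a net of the sphere, together with the bound $\|X\|\le C\sqrt n$ (Vershynin, 2018, Chapters 2 and 4). With probability at least $1-C\exp(-cn)$, the positive parts sum to at least $c_1n|b|$ for all $b$. On this event,
$$|X^\top u||\delta|\ge\alpha\Big\{c_1n|\delta|-\sum_{(i,j)}(e_j-e_i)\Big\}.\tag{A.3}$$

If $t\ge2/c_1$, pair ranks in $(n/8,n/4]$ with ranks in $(3n/4+1,7n/8]$. For every $Q$ we may take $\alpha=1/4$. Then $|\delta|>t$ forces $|X^\top u|\ge c_1n/8$.

If $t<2/c_1$, put $m=\lfloor c_1nt/32\rfloor\le n/16$. For large $C_1$ we have $m\ge2n\Delta$ and $m\ge cnt$. Divide the ranks in $(n/4,3n/4]$ into consecutive runs of length $2m$, discarding any incomplete run, and pair $i$ with $i+m$ in each run. Then $a_{i+m}-a_i\ge m/n-\Delta\ge m/(2n)$, and $\sum(e_j-e_i)\le m$. By (A.3), $|\delta|>t$ forces $|X^\top u|\ge c_1m/4\ge cnt$.

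Both cases now follow from the sub-Gaussian bound $P\{|X^\top u|>C\sqrt n(\sqrt p+y)\}\le\exp(-y^2)$. $\square$

**Proof of Theorem 2.1.** Reflecting the covariates of block $k$ about $\mu_k$ preserves $G_k$ and changes the sign of $G_k\delta_k$. These vectors are therefore independent and symmetric.

For (i), Chebyshev's inequality bounds the range in Lemma A.1 by $6\sigma_e$. Outside an event of probability $C\exp(-cn)$, we have $\|G\|\le Cn$ and $|\delta|\le C\sigma_e$. Integrate the tail bound of Lemma A.1 there, and use (A.1) on the exceptional event. This gives
$$E|G_k\delta_k|^2\le Cn^2\sigma^2(\kappa+\Delta^2).$$
Next, $G_k\succeq\frac12\sum_j(\mathbf x_{k,2j}-\mathbf x_{k,2j-1})(\mathbf x_{k,2j}-\mathbf x_{k,2j-1})^\top$. The sub-Gaussian covariance bound thus gives $\sum_kG_k\succeq cNI_p$ with probability at least $1-C\exp(-cN)$. Markov's inequality for $|\sum_kG_k\delta_k|^2$ proves (i), because
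$$(\kappa+\Delta^2)/K\le(p/N)(1+1/\nu).$$

For (ii), the range in Lemma A.1 is at most $R$ with probability at least $1-2\exp(-cn)$. Let $A_k$ be the event that this holds, $\|G_k\|\le Cn$, and all minimizers satisfy $|\delta_k|\le CR$. This event is invariant under reflection. Apply the preceding argument to $G_k\delta_k1_{A_k}$, and use $\sum_kP(A_k^c)\le CK\exp(-cn)$. $\square$

**Proof of Theorem 2.2.** Under C3, $X_c=OG^{1/2}$, where $O$ is a uniform orthonormal $p$-frame in $\mathbf 1^\perp$, independent of $G$. Thus $\delta=G^{-1/2}\xi$, where $\xi$ minimizes $D(\varepsilon-O\xi)$.

The vector $\xi$ is independent of $G$ and spherically symmetric. Its law does not depend on $(\mu_k,\Sigma_k)$, and (A.1) shows that it is square integrable. Hence, given the Gram matrices, $\sum_kG_k^{1/2}\xi_k$ has mean zero and covariance $(E|\xi|^2/p)\sum_kG_k$. For $\Sigma_k=I_p$ we have $EG^{-1}=I_p/(n-p-2)$, so $E|\xi|^2=(n-p-2)E|\delta|^2$. $\square$

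From now on $X$ is standard Gaussian. Let $W$ be the sum of $Z$ and an independent random variable. Write $f$ and $F_W$ for its density and distribution function, and define
$$I(u)=f(F_W^{-1}(u)),\qquad \psi(W)=\frac1{\|a\|}\sum_qw_qI(\tau_q),\qquad \Psi(S)=\inf_{\operatorname{sd}(W)\le S}\psi(W).$$

**Lemma A.2.** Let $n\ge3$, $\sigma_e=1$, $t>0$ and $0<\eta\le1$. Put $S=(1+t^{-2})^{1/2}$ and $\omega=\sum_qw_q/\|a\|$. Then
$$P\{|\delta|\ge(1+2\eta)t\}\le4\exp\Big\{-\frac{n\eta^2}{144}\Big[\Psi(S)-\sqrt\kappa-\frac{4\omega\log n}{\eta n}\Big]_+^2\Big\}.\tag{A.4}$$
Consequently, in the limit $p/n\to\kappa$ and for $S>1$,
$$\Psi(S)>\sqrt\kappa\quad\text{implies}\quad\underline{\mathcal E}\ge\frac{\kappa(S^2-1)}{1-\kappa}.\tag{A.5}$$

*Proof.* Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. Put $t_j=(1+j\eta)t$ and
$$V(s)=\max_{u\in\mathcal K}\{\langle u,e+sg\rangle-s|h||u|\}.$$

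*Step 1: Gaussian comparison.* We use the Gaussian min–max theorem (Thrampoulidis et al., 2015). For a compact set $\mathcal B$, let
$$P_{\mathcal B}=\min_{b\in\mathcal B}D(e-Xb),\qquad A_{\mathcal B}=\min_{b\in\mathcal B}\max_{u\in\mathcal K}\{\langle u,e\rangle+|b|\langle g,u\rangle+|u|\langle h,b\rangle\}.$$
The theorem states that $P(P_{\mathcal B}<y)\le2P(A_{\mathcal B}\le y)$. If $\mathcal B$ is convex, it also gives $P(P_{\mathcal B}>y)\le2P(A_{\mathcal B}\ge y)$.

For the sphere of radius $t_2$ we have $A_{\mathcal B}\ge V(t_2)$. For the ball of radius $t_1$, the choice $b=-t_1h/|h|$ gives $A_{\mathcal B}\le V(t_1)$. If $|\delta|\ge t_2$, convexity makes the minimum on the sphere no larger than that on the ball. Also $V(s)$ is Lipschitz in $(g,h)$ with constant $\sqrt{2n}\,s\|a\|$. Gaussian concentration, with $y$ halfway between the two means, gives
$$P(|\delta|\ge t_2)\le4\exp\Big\{-\frac{[EV(t_2)-EV(t_1)]_+^2}{16nt_2^2\|a\|^2}\Big\}.\tag{A.6}$$

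*Step 2: the difference of the means.* Replace $e$ by a uniform random permutation $e'$ of it, which does not change these means. Put $Y=e'+t_1g$. Let $u=u(Y,h)$ attain $V(t_1)$, and let $v=v(Y)\in\mathcal K$ be the vertex ordered like $Y$.

Given $Y$, a permutation $e'$ has probability proportional to $\exp(\langle Y,e'\rangle/t_1^2)$. Pairing permutations that differ by a transposition shows that $E(e'\mid Y)$ is ordered like $Y$. Therefore $E\langle u,e'\rangle\le E\langle v,e'\rangle$. By optimality of $u$,
$$\langle u,Y\rangle-t_1|h||u|\ge\langle v,Y\rangle-t_1|h||v|.$$
Taking expectations and subtracting gives
$$E\{\langle u,g\rangle-|h||u|\}\ge E\langle v,g\rangle-\sqrt{pn}\|a\|.$$
Now use $u$ as a candidate in $V(t_2)$ and $v$ as a candidate in $D(e'+tg)$. We obtain
$$EV(t_2)-EV(t_1)\ge ED(e+t_1g)-ED(e+tg)-\eta t\sqrt{pn}\|a\|.\tag{A.7}$$

*Step 3: passage to a density.* Let $W_s$ be the sum of $sZ$ and an independent draw from the entries of $e$, with density $f_s$ and distribution function $F_s$. The function
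$$\mathcal D(s)=\sum_qw_q\min_bE\rho_{\tau_q}(W_s-b)$$
is convex. Its derivative is $s\sum_qw_qf_s(F_s^{-1}(\tau_q))=\|a\|\psi(W_s/s)$. We claim that
$$0\le n\mathcal D(s)-ED(e+sg)\le2s\log n\sum_qw_q .\tag{A.8}$$

Fix a level $\tau$. Put $b^*=F_s^{-1}(\tau)$ and $H_b=\#\{i:e_i+sg_i\le b\}$. The sample check loss at $b^*$ exceeds its minimum by
$$\int_{b^*}^\infty(n\tau-H_b)_+db+\int_{-\infty}^{b^*}(H_b-n\tau)_+db.$$
Since $\Phi(1-\Phi)\le\phi$, we have $\operatorname{Var}H_b\le snf_s(b)$. As $H_b$ is a sum of independent indicators, $E|H_b-EH_b|\le2\operatorname{Var}H_b$. Put $y=n|F_s(b)-\tau|$ and use $(|z|-y)_+\le z^2/(4y)$. Each integrand then has mean at most $snf_s(b)\min\{2,1/(4y)\}$. The total is at most
$$2s\int_0^n\min\{2,1/(4y)\}\,dy\le2s\log n,$$
which proves (A.8).

Since $\operatorname{sd}(W_t/t)=S$, convexity gives $\mathcal D(t_1)-\mathcal D(t)\ge\eta t\|a\|\Psi(S)$. Combine (A.6)–(A.8), using $t_1\le2t$ and $t_2\le3t$, to get (A.4).

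If $\Psi(S)>\sqrt\kappa$, then (A.2) and (A.4) give $E|\delta|^2\le(1+2\eta)^2t^2+o(1)$, uniformly over $e$ with $\sigma_e=1$. Rescale, average over the errors, apply (2.2), and let $\eta\to0$. This proves (A.5). $\square$

The next lemma bounds the density between the levels by its values at the levels. It reverses the usual comparison of Gaussian isoperimetric profiles (see Bakry and Ledoux, 1996). Put $J=\phi\circ\Phi^{-1}$, $\tau_0=0$, $\tau_{Q+1}=1$ and $m_j=\tau_{j+1}-\tau_j$. The function $I$ is continuous on $[0,1]$ and vanishes at both ends. Let $L$ be its piecewise linear interpolant at $\tau_0,\dots,\tau_{Q+1}$.

**Lemma A.3.** (a) For $u\in[\tau_j,\tau_{j+1}]$,
$$I(u)\le L(u)+m_jJ\{(u-\tau_j)/m_j\}.$$

(b) Suppose that the weights are equal. Let $m=\min_jm_j$, and let $M$ be the standard deviation of $\#\{q:\tau_q<U\}$. Then
$$\operatorname{sd}(W)\ge M\,H\Big(\frac{Q\psi(W)}{4mM}\Big),\qquad H(\zeta)=\int_0^1\frac{dy}{\zeta+J(y)}.$$

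*Proof.* (a) We have $(\log f)''(w)=\operatorname{Var}(Z\mid W=w)-1\ge-1$, which is equivalent to $I''\ge-1/I$. Denote the proposed upper bound by $\tilde I$. Since $J''=-1/J$ and $L\ge0$, we have $\tilde I''\le-1/\tilde I$. The functions $I$ and $\tilde I$ agree at the ends of the cell. At a positive interior maximum of $I-\tilde I$ we would have
$$0\ge I''-\tilde I''\ge1/\tilde I-1/I>0,$$
which is impossible.

(b) Normalize $w_q=1$, so that $\|a\|=M$. The function $A(u)=\sum_q\{\min(u,\tau_q)-u\tau_q\}$ is linear on each cell and lies in $[0,Q/4]$. Put $A_j(y)=A(\tau_j+ym_j)$ and $L_j(y)=L(\tau_j+ym_j)$. For every $y\in[0,1]$,
$$\sum_jA_j(y)=\sum_qA(\tau_q)=M^2,\qquad\sum_jL_j(y)=M\psi(W).$$
By Hoeffding's covariance identity and (a),
$$M\operatorname{sd}(W)\ge\operatorname{Cov}\{W,a(F_W(W))\}=\int_0^1\frac AI\ge\int_0^1\sum_j\frac{A_j(y)}{L_j(y)/m+J(y)}\,dy.$$
Apply Jensen's inequality with weights $A_j(y)/M^2$. The weighted mean of $L_j(y)/m$ is at most $Q\psi(W)/(4mM)$,  which gives (b). $\square$

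We record two consequences. First, $H(\zeta)=\int\phi/(\zeta+\phi)$. Restricting the integral to $\{\phi\ge\zeta/\xi\}$ gives, for any $\xi>0$,
$$H(\zeta)\ge\frac2{1+\xi}\sqrt{2\log_+\{\xi\phi(0)/\zeta\}}.\tag{A.9}$$
Second, for standard CQR, integrating (a) gives $\int f^2=\int I\le\Delta\sum_qI(\tau_q)+\Delta/(2\sqrt\pi)$. The inequality of Hodges and Lehmann (1956) states that $12\operatorname{Var}(W)(\int f^2)^2\ge108/125$. Hence
$$\Psi(S)\ge\sqrt{108/125}\,S^{-1}-\Delta.\tag{A.10}$$

For upper bounds on efficiency, write $\varepsilon_i=T(U_i)$, with $T$ nondecreasing and the $U_i$ i.i.d. uniform. Let $u^q$ be the vector $(a_i)$ for the single level $\tau_q$ with unit weight, arranged in the order of the $U_i$. Put $u=\sum_qw_qu^q$.

**Lemma A.4.** There are $\chi\sim\chi_p$ and $g\sim\mathcal N(0,I_n)$, independent of each other and of the $U_i$, with the following property. Put $\lambda=\chi/|u|-\langle u,g\rangle/|u|^2$ and $r=\varepsilon-\lambda u-g$. For any numbers $c_q$,
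$$|\delta|\ge1-\frac{\mathcal R}{\chi|u|},\qquad\mathcal R=\sum_qw_q\sum_i\{\rho_{\tau_q}(r_i-c_q)-u_i^q(r_i-c_q)\}.$$

*Proof.* Take $\chi=|X^\top u|/|u|$ and $b=X^\top u/|X^\top u|$. The component of $Xb$ orthogonal to $u$ is standard Gaussian in $u^\perp$ and independent of $\chi$. Adding an independent component along $u$ defines $g$, and then $Xb=\lambda u+g$. Since $\langle u,\varepsilon\rangle=D(\varepsilon)$ and each $u^q$ has coordinate sum zero,
$$D(\varepsilon)-|\delta|\chi|u|\le D(\varepsilon-X\delta)\le D(r)\le\langle u,r\rangle+\mathcal R=D(\varepsilon)-\chi|u|+\mathcal R.\qquad\square$$

**Proof of Theorem 2.3.** Put $\Lambda=\log(3+1/\nu)$, and let $\nu_0$ be a sufficiently small universal constant.

*Lower bound.* Condition on the errors and rescale to $\sigma_e=1$. Lemma A.1 and (A.2) give $E|\delta|^2\le C(\kappa+\Delta^2)$, which suffices for $\nu\ge\nu_0$.

For $\nu<\nu_0$, take $t=7/(Q\sqrt\Lambda)\le1$, so that $S^2=1+t^{-2}\le2/t^2$. In Lemma A.3(b) we have $M^2=Q(Q+2)/12$ and $Q/(4mM)\le3M$. With $\xi=1$ in (A.9),
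$$\Psi(S)\ge\frac{\phi(0)}{3M}\exp\Big(-\frac{S^2}{2M^2}\Big)\ge\frac cQ\exp(-\Lambda/4)\ge c\sqrt\kappa\,\nu^{-1/4}.$$
Also $\omega\le4$ and $(\log n)/n\le\sqrt\kappa$. Thus (A.4) with $\eta=1$ gives
$$P(|\delta|\ge3t)\le4\exp(-c\nu^{-1/2})\le C/\Lambda^2.$$
Lemma A.1 gives $E\min(|\delta|,C)^4\le C/Q^4$. By the Cauchy–Schwarz inequality and (A.2),
$$E|\delta|^2\le9t^2+\frac C{Q^2\Lambda}+\frac Cn\le\frac C{Q^2\Lambda}.$$
The lower bound follows from (2.2).

*Upper bound.* For normal errors, the vector $\xi$ in the proof of Theorem 2.2 is the least squares error plus a function of the least squares residuals. Given the design, these two terms are independent. Hence $\mathcal E_{n,p}\le1$, and we may assume $\nu<\nu_0$.

Then $\pi_n=8/\sqrt n\le\Delta$. Let $\ell^2=C_2\Lambda$ with $C_2$ large, and define
$$T(u)=\ell\sum_q\min\Big\{1,\Big(\frac{u-\tau_q}{\pi_n}+\frac12\Big)_+\Big\}.$$
This error law has atoms of mass at most $\Delta$ at $0,\ell,\dots,Q\ell$, and density $\pi_n/\ell$ between them. Its variance is at most $Q^2\ell^2/4$.

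In Lemma A.4 take $c_q=T(U_{(\lceil n\tau_q\rceil)})$. Let $A_q$ be the event $|U_{(\lceil n\tau_q\rceil)}-\tau_q|\le\pi_n/4$. Let $A$ be the event that all $A_q$ hold, $\sqrt p/2\le\chi\le2\sqrt p$, and $|\langle u,g\rangle|\le3|u|$. The Dvoretzky–Kiefer–Wolfowitz inequality and independence give $P(A)\ge c$.

Since $|u|\ge c\sqrt n$, on $A$ we have $|\lambda u_i|\le C\sqrt\kappa\le1$. Moreover, $u_i^q$ is a subgradient of $\rho_{\tau_q}$ at $\varepsilon_i-c_q$. The corresponding term in braces in $\mathcal R$ is therefore at most $(|g_i|+1-|\varepsilon_i-c_q|)_+$.

Condition on $U_{(\lceil n\tau_q\rceil)}$. On $A_q$, the other $U_i$ have intensity at most $2n$, and $c_q$ is at distance at least $\ell/4$ from every atom. Summing over the continuous part and the atoms gives
$$E(\mathcal R1_A)\le C\Big\{1+\frac{\sqrt n}\ell+n\Delta\exp(-\ell^2/64)\Big\}\le C\sqrt{np}\Big\{\frac1{\sqrt n}+\frac1\ell+\frac{\exp(-\ell^2/64)}{\sqrt\nu}\Big\}.$$
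The last factor is arbitrarily small when $C_2$ is large and $\nu_0$ is small. Markov's inequality and Lemma A.4 give $P(|\delta|\ge1/2)\ge c$. Hence $\mathrm{RE}(F)\le C\kappa Q^2\ell^2\le C\nu\Lambda$. $\square$

We next derive the limiting form of Lemma A.4. Suppose that $\tilde T=T-\sqrt\kappa\,a/\|a\|$ is nondecreasing and has a jump with midpoint $c_q$ at each $\tau_q$. Put $\Gamma(y)=E(Z-y)_+$ and
$$\eta_T=\frac1{\sqrt\kappa\|a\|}\sum_qw_q\,E\Gamma(|\tilde T(U)-c_q|).$$
As $p/n\to\kappa$, we have $\lambda\to\sqrt\kappa/\|a\|$ and $\chi|u|/n\to\sqrt\kappa\|a\|$ in probability. Also $u_i^q=\tau_q-1\{U_i<\tau_q\}$ for all but $o_p(n)$ indices. The law of large numbers gives $\mathcal R/(\chi|u|)\to\eta_T$. If $\eta_T<1$, Fatou's lemma yields
$$\limsup\mathrm{RE}(F)\le\frac{\kappa\operatorname{Var}T(U)}{(1-\kappa)(1-\eta_T)^2}.\tag{A.11}$$

For standard CQR, take $\tilde T(u)=d\,\#\{q:\tau_q<u\}$ with $d>0$. With $M^2=Q(Q+2)/12$,
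$$\operatorname{Var}T(U)=(Md+\sqrt\kappa)^2,\qquad\eta_T\le\frac{2Q\Delta}{M\sqrt\kappa}\sum_{j\ge0}\Gamma\{(j+\tfrac12)d\}.\tag{A.12}$$

**Proof of Theorem 2.4.** Part (ii) follows from (A.5) and (A.10), since $\Delta\le\sqrt{\kappa/\nu}$.

For the lower bound in (i), take $S=MH\{Q\sqrt\kappa/(2mM)\}$. As $H$ is strictly decreasing, Lemma A.3(b) gives $\Psi(S)\ge2\sqrt\kappa$. The argument of $H$ is $O(\sqrt\nu)$. Letting $\xi$ tend to zero slowly in (A.9), and applying (A.5), gives
$$\underline{\mathcal E}\ge(4-o(1))\,\kappa M^2\log(1/\nu).\tag{A.13}$$

For the upper bound, take $d^2=4\log(1/\nu)$ in (A.12). Since $\Gamma(y)\le\phi(y)/y^2$, we have $\eta_T=O(d^{-2})$. Thus (A.11) matches (A.13). $\square$

**Proof of Theorem 3.1.** (i) Put $d^2=16+4\log_+(1/\nu)$ and
$$T(u)=Q\log\frac u{1-u}+\sum_q\Big(d+\sqrt{\frac\kappa{\tau_q(1-\tau_q)}}\Big)1\{u>\tau_q\}.$$
This function does not involve the weights, and $\operatorname{sd}T(U)\le Q(3+d/2)$. For nonnegative weights,
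$$w_q\tau_q(1-\tau_q)\le\operatorname{Cov}\{a(U),1\{U>\tau_q\}\}\le\|a\|\sqrt{\tau_q(1-\tau_q)}.$$
Hence every jump of $\tilde T$ is at least $d$.

The logistic density at distance $|z|$ from its $\tau$-quantile is at most $\tau(1-\tau)\exp|z|$. Using $\Gamma(y)\le\exp(-y^2/2)$ and $d\ge4$,
$$E\Gamma(|\tilde T(U)-c_q|)\le\tau_q(1-\tau_q)\int\Gamma(d/2+Q|z|)\exp|z|\,dz\le\frac{8\tau_q(1-\tau_q)}{dQ}\exp(-d^2/8).$$
Furthermore, $\sum_qw_q\tau_q(1-\tau_q)=2\operatorname{Cov}\{a(U),U\}\le\|a\|/\sqrt3$. Therefore $\eta_T\le1/d$, and (A.11) gives
$$\limsup\mathrm{RE}(F)\le\frac{\nu(3+d/2)^2}{(1-\kappa)(1-1/d)^2}.$$
Both assertions follow.

(ii) Take $\tau_q=1/2+\theta(q\Delta-1/2)$ with $\theta=1/\log(1/\nu)$. Then $m=\theta\Delta$ and
$$M^2\ge Q^2\tau_1(1-\tau_Q)=Q^2(1-\theta)^2/4.$$
In the derivation of (A.13), the argument of $H$ is now $O(\sqrt\nu/\theta)$. Thus (A.13) still holds, and it gives the claim.

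(iii) Put $z=\sqrt{\log\nu}$, and let $b(u)$ be $\Phi^{-1}(u)$ truncated to $[-z,z]$. Choose $w_q$ to be the average of $b$ over $(\tau_q,\tau_{q+1})$ minus its average over $(\tau_{q-1},\tau_q)$. Then $a$ is the cellwise average of $b$, so $\|a\|\le1$. Also $\sum_qw_qI(\tau_q)=\int L\,db$, and Lemma A.3(a) gives
$$\psi(W)\ge\int I\,db-\Delta z.$$

We bound the integral as in Gastwirth and Wolff (1968). With $T_W=F_W^{-1}\circ\Phi$, we have $\int\phi T_W'=\operatorname{Cov}\{T_W(Z),Z\}\le\operatorname{sd}(W)$. By the Cauchy–Schwarz inequality,
$$\int I\,db=\int_{-z}^z\frac\phi{T_W'}\ge\frac{P(|Z|\le z)^2}{\operatorname{sd}(W)}\ge\frac{(1-\nu^{-1/2})^2}{\operatorname{sd}(W)}.$$
Now (A.5) and $\kappa\le1/2$ yield
$$1-\underline{\mathcal E}\le2\Big\{1-\frac{(1-\nu^{-1/2})^4}{(1+z/\sqrt\nu)^2}\Big\}\le\frac{12z}{\sqrt\nu}.\qquad\square$$

**Proof of Proposition 4.1.** For $u\in[\tau_j,\tau_{j+1}]$, put $k(u)=(u-\tau_j)(\tau_{j+1}-u)/2$ and $B(u)=u(1-u)/2$. The trapezoidal remainder formula and $I''\ge-1/I$ give
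$$\Delta\sum_qI(\tau_q)\ge\int(I-k/I).$$
If $\operatorname{sd}(W)\le S$, Hoeffding's identity gives $\int B/I\le S/\sqrt{12}$. For $\gamma\ge\Delta$ we have $\gamma B\ge k$, and hence
$$\Delta\sum_qI(\tau_q)+\frac{\gamma S}{\sqrt{12}}\ge2\int\sqrt{\gamma B-k}\ge2\sqrt\gamma\int\sqrt B-\frac2{\sqrt\gamma}\int\frac k{\sqrt B}.$$
Here $\int\sqrt B=\pi/(8\sqrt2)$. Since $B^{-1/2}$ is convex, $\int k/\sqrt B\le(\Delta^2/12)\int B^{-1/2}=\pi\sqrt2\,\Delta^2/12$. Choose $\gamma=3\pi^2/(32S^2)$. Provided that $\gamma\ge\Delta$,
$$\Psi(S)\ge\frac{3\pi^2}{32S}-\frac83\Delta^2S.$$

Take $\Delta=1/20$, $r=1/\kappa\in[3,15]$ and $S^2=0.3+0.7r$, so that $\gamma\ge\Delta$. By (A.5), it suffices to check that
$$\frac{3\pi^2}{32}-\frac{0.3+0.7r}{150}>\sqrt{0.7+0.3/r}.$$
The left side is linear in $r$ and the right side is convex, so the endpoints suffice. There the inequality reads $0.909>0.895$ and $0.853>0.849$.

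For the other two rows, use (A.11) and (A.12) with $M^2=33.25$. For $\kappa=10^{-3}$, the choice $d=3.4$ gives $\eta_T<0.191$ and a bound below $0.591$. For $\kappa=10^{-5}$, the choice $d=5.6$ gives $\eta_T<0.080$ and a bound below $0.0124$. $\square$

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Inventiones Mathematicae, 123, 259–281.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Annals of Statistics, 47, 720–757.

Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. Annals of Statistics, 47, 3244–3273.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. Annals of Mathematical Statistics, 29, 972–994.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. Annals of Statistics, 49, 918–943.

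Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probability Theory and Related Fields, 166, 935–969.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. Proceedings of the National Academy of Sciences, 110, 14557–14562.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. Annals of Mathematical Statistics, 39, 2128–2130.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. Annals of Mathematical Statistics, 27, 324–335.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. Annals of Mathematical Statistics, 43, 1449–1458.

Jiang, R., Hu, X., Yu, K. and Qian, W. (2018). Composite quantile regression for massive datasets. Statistics, 52, 980–1004.

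Knight, K. (1998). Limiting distributions for L1 regression estimators under general conditions. Annals of Statistics, 26, 755–770.

Knight, K. and Bassett, G. W. Second order improvements of sample quantiles using subsamples. Manuscript, University of Toronto.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. Proceedings of the 28th Conference on Learning Theory, 1683–1709.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press, Cambridge.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. Annals of Statistics, 47, 1634–1662.

Zhou, J., Claeskens, G. and Bradic, J. (2020). Detangling robustness in high dimensions: composite versus model-averaged estimation. Electronic Journal of Statistics, 14, 2551–2599.

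Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. Annals of Statistics, 36, 1108–1126.
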